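# Uniqueness without continuity in linear optimization under left-hand side perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how far the unique solution of a linear optimization problem can be from depending continuously on the left-hand side coefficients. Consider $n\ge2$ variables, $m\ge n+2$ constraints, and a fixed right-hand side whose entries are nonzero and not all of the same sign. The matrices yielding a bounded feasible set and a unique solution can be covered by $(n-1)(m-n-1)+1$ sets on each of which the solution is continuous, and by no fewer. This number becomes $n(m-n-1)+1$ when all the data are perturbed. For continuous semi-infinite problems we obtain a dichotomy, governed by the index space and the right-hand side. Either finitely many sets suffice and uniqueness is a $G_\delta$ property of consistent problems, or countably many sets do not suffice ($n\ge2$) and uniqueness is $\mathbf\Pi^0_3$-complete ($n\ge3$). In particular, we disprove a characterization of uniqueness by continuity stated by Daniilidis, Goberna, López and Lucchetti.

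**Mathematics Subject Classification:** *Primary*: 90C31, 90C34; *Secondary*: 90C05, 54H05, 14P10.

**Key words:** Stability, linear optimization, semi-infinite optimization, piecewise continuity, Borel hierarchy.

## 1 Introduction

Fix a compact Hausdorff space $T$, a function $b\in\mathcal C(T,\mathbb R)$ and a nonzero vector $c\in\mathbb R^n$. Each element $a$ of $\mathcal C(T,\mathbb R^n)$, endowed with the supremum norm, defines the problem

$$P(a):\qquad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T.$$

As in [7], its feasible set, optimal set and optimal value are denoted by $\mathcal F(a)$, $\mathcal S(a)$ and $v(a)$. We need three sets of parameters:

1. $\operatorname{dom}\mathcal F$, where $\mathcal F(a)$ is nonempty;
2. $\mathcal B_{\mathcal F}$, where $\mathcal F(a)$ is nonempty and bounded;
3. $\mathcal U_{\mathcal S}$, where $\mathcal S(a)$ consists of a single point, denoted by $s(a)$.

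Theorem 4.11 of [7] states that $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $\bar a$ if and only if $\bar a\in\mathcal U_{\mathcal S}$. (We refer to the manuscript version of [7].) No Slater condition is assumed, so $s$ would be continuous on the whole of $\mathcal U_{\mathcal S}$. This is not the case.

**Example 1.1 (a unique solution that jumps).** For $\varepsilon\ge0$, minimize $x_1$ subject to

$$x_2\ge1,\qquad -x_2+\varepsilon(x_1-x_2)\ge-1,\qquad x_1+x_2\ge1,\qquad -x_1\ge-1.$$

For $\varepsilon=0$ the feasible set is $[0,1]\times\{1\}$, and the only solution is $(0,1)$. For $\varepsilon>0$ the second constraint reads $(1-x_2)+\varepsilon(x_1-x_2)\ge0$. The other constraints make both summands nonpositive, so $(1,1)$ is the only feasible point.

The step of [7] that fails here is the deduction that $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lower semicontinuous (lsc) wherever the optimal solution is unique.

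Our purpose is to find how much continuity uniqueness does imply. Given a mapping $f$ and a subset $X$ of its domain, let $\pi(f,X)$ be the least cardinality of a family of sets with union $X$ such that the restriction of $f$ to each of them is continuous. No regularity is required of these *pieces*. The assertion of [7] would give $\pi(s,\mathcal U_{\mathcal S})\le1$. We prove the following.

1. Let $n\ge2$ and $|T|=m\ge n+2$, and let $b$ take both signs and never vanish. Then (Theorem 4.2)
$$\pi(\mathcal F,\mathcal B_{\mathcal F})=\pi(v,\mathcal B_{\mathcal F})=\pi(s,\mathcal B_{\mathcal F}\cap\mathcal U_{\mathcal S})=(n-1)(m-n-1)+1.$$

2. Call $(T,b)$ *wild* if $T$ is infinite, $b\not\equiv0$, and $b$ either takes both signs or vanishes at a non-isolated point. Call it *tame* otherwise. In the tame case $\pi(s,\mathcal U_{\mathcal S})$ is finite and $\mathcal U_{\mathcal S}$ is a $G_\delta$ subset of $\operatorname{dom}\mathcal F$. In the wild case $\pi(s,\mathcal U_{\mathcal S})$ is uncountable for $n\ge2$, and $\mathcal U_{\mathcal S}$ is $\mathbf\Pi^0_3$-complete for $n\ge3$ (Theorem 4.5).

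This work has two groups of precedents. The first concerns conditions for continuity. Classical sources are [8, 1, 12] and, for semi-infinite problems, [4]; lower semicontinuity of $\mathcal F$ relative to its domain is studied in [6]. The recent papers [10, 3] treat matrices depending on one scalar parameter, where the value may already be discontinuous.

The second group concerns the counting of pieces. Hertling [9] studied levels of discontinuity, and Ziegler [13] found optimal counts for several problems of linear algebra. Our Lemma 2.3 is a version of their method of iterated limits. The obstruction to countably many pieces is modeled on Pawlikowski's function [5]. For finite $T$, semialgebraic stratification gives the general bound of $mn+1$ pieces. We know of no earlier determination of the exact number for linear programs, or of the Borel class of $\mathcal U_{\mathcal S}$.

Section 2 gathers three lemmas. Section 3 gives the upper bounds, which come from the feasible set. Section 4 contains the constructions and the two main theorems. Section 5 treats perturbations of all the data.

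## 2 Notation and basic properties

We write $B(x;\varepsilon)$ for a closed ball and $\operatorname{Li}$ for the inner limit of a sequence of sets. If $T$ is finite, $A$ is the matrix with rows $a_t'$, and $G(a)=(A\mid b)$. A subscript $I\subset T$ selects the rows indexed by $I$.

A subset of a metric space is $\mathbf\Pi^0_3$ if it is a countable intersection of $F_\sigma$ sets. It is $\mathbf\Pi^0_3$-*complete* if, moreover, every $\mathbf\Pi^0_3$ subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not a countable union of $G_\delta$ sets. We shall use the fact that $\{\beta\in\mathbb N^{\mathbb N}:\beta_k\to\infty\}$ is $\mathbf\Pi^0_3$-complete [11, Section 23.A].

The graph of $\mathcal F$ is closed. Hence a restriction of $\mathcal F$ is continuous in the Painlevé–Kuratowski sense exactly when it is lsc, and this is the notion used in $\pi(\mathcal F,\cdot)$. Furthermore,

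$$a^j\to a\in\mathcal B_{\mathcal F},\quad x^j\in\mathcal F(a^j)\quad\Longrightarrow\quad (x^j)\text{ is bounded},\tag{1}$$

since otherwise a subsequence of $x^j/\|x^j\|$ would converge to a nonzero recession direction of $\mathcal F(a)$. It follows that $\mathcal F$ is upper semicontinuous at the points of $\mathcal B_{\mathcal F}$. It also follows that $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lsc wherever $\mathcal F(a)$ is a singleton.

**Lemma 2.1 (From feasible to optimal sets).** *Let $E\subset\operatorname{dom}\mathcal F$ be such that $\mathcal F_{|E}$ is lsc.*

*(i) The restriction of $v$ to $E\cap\mathcal B_{\mathcal F}$ is continuous.*

*(ii) If $a\in E\cap\mathcal U_{\mathcal S}$ and $\varepsilon>0$, then $\emptyset\ne\mathcal S(\tilde a)\subset B(s(a);\varepsilon)$ for all $\tilde a\in E$ close to $a$. In particular, the restriction of $s$ to $E\cap\mathcal U_{\mathcal S}$ is continuous.*

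**Proof.** Let $a^j\to a$ in $E$.

(i) Lower semicontinuity of $\mathcal F_{|E}$ gives $\limsup v(a^j)\le v(a)$. The closed graph and (1) give $\liminf v(a^j)\ge v(a)$.

(ii) Take $x^j\in\mathcal F(a^j)$ with $x^j\to s(a)$, and set $L_j=\{x\in\mathcal F(a^j):c'x\le c'x^j\}$. Suppose that $L_j\not\subset B(s(a);\varepsilon)$ for infinitely many $j$. By convexity, infinitely many $L_j$ meet the boundary of this ball. A cluster point of such boundary points is a second solution of $P(a)$, a contradiction. Thus $L_j$ is eventually a nonempty compact subset of the ball. □

The next lemma goes back to [8].

**Lemma 2.2 (Constant rank).** *Let $T$ be finite and $a^j\to a\in\operatorname{dom}\mathcal F$. Let $I$ index the constraints that are active on all of $\mathcal F(a)$. If $\operatorname{rank}G_I(a^j)=\operatorname{rank}G_I(a)$ for large $j$, then $\mathcal F(a)\subset\operatorname{Li}\mathcal F(a^j)$.*

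**Proof.** Let $x$ belong to the relative interior of $\mathcal F(a)$. The ranks being constant, $\ker G_I(a^j)$ converges to $\ker G_I(a)$, which contains $(x,-1)$. After rescaling, we obtain $(x^j,-1)\in\ker G_I(a^j)$ with $x^j\to x$. The constraints outside $I$ are strict at $x$, so $x^j\in\mathcal F(a^j)$ for large $j$. Inner limits are closed, and the conclusion follows. □

Given a real function $f$ on a metric space $X$, put $\mathcal D_0=X$ and

$$\mathcal D_{k+1}=\{a\in X:\ \text{there exist } a^j\in\mathcal D_k \text{ with } a^j\to a \text{ and } \liminf f(a^j)>f(a)\}.\tag{2}$$

**Lemma 2.3 (Iterated jumps).** *If $a\in\mathcal D_k$, then $\pi(f,V\cap\{f>\gamma\})\ge k+1$ for every neighborhood $V$ of $a$ in $X$ and every $\gamma<f(a)$.*

**Proof.** For $k=0$ it suffices to note that the set is nonempty. Let $a\in\mathcal D_{k+1}$, with $(a^j)$ as in (2), and suppose that $k+1$ pieces cover $V\cap\{f>\gamma\}$. Let $E$ be a piece containing $a$, and choose $\gamma_1$ with $f(a)<\gamma_1<\liminf f(a^j)$.

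There is an open neighborhood $V_1\subset V$ of $a$ such that $f<\gamma_1$ on $E\cap V_1$. The other $k$ pieces therefore cover $V_1\cap\{f>\gamma_1\}$. For large $j$, this contradicts the induction hypothesis at $a^j$. □

## 3 Piecewise stability of the feasible set

When $|T|=m$ is finite, we let $z$ be the number of zero entries of $b$, and we set

$$N=(n-1)(m-n-1),$$

$$X_0=\{a\in\operatorname{dom}\mathcal F:\ \operatorname{rank}G(a)=n+1\ \text{ or }\ \mathcal F(a)\text{ is a singleton}\}.$$

If $a\in\mathcal B_{\mathcal F}\cup\mathcal U_{\mathcal S}$, then $\mathcal F(a)$ contains no line, so $\operatorname{rank}A=n$. If in addition $\operatorname{rank}G(a)=n$, then

$$\mathcal F(a)=(A'A)^{-1}A'b+\{x:Ax\ge0\}.\tag{3}$$

A bounded set of this form is a singleton. Hence $\mathcal B_{\mathcal F}\subset X_0$.

The number $N$ is the dimension of the space of generic configurations of $m$ points in projective $(n-1)$-space, up to projective equivalence. The next proof shows, for $z=0$, that each successive discontinuity uses up one of these dimensions.

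**Theorem 3.1 (Upper bound for finite systems).** *Let $n\ge2$ and $|T|=m\ge n+1$. Then $\pi(\mathcal F,X_0)\le N+z+1$.*

**Proof.** Let $X_{k+1}$ be the set of points of $X_k$ at which $\mathcal F_{|X_k}$ is not lsc. Each $X_k\setminus X_{k+1}$ is a piece, so it suffices to prove that $X_k\neq\emptyset$ implies $k\le N+z$.

*Step 1: a filtration of the space of matrices.* The *rank function* of $W\in\mathbb R^{m\times n}$ is the map $I\mapsto\operatorname{rank}W_I$. Put $Y_0=\mathbb R^{m\times n}$. Given $Y_k$, split it into finitely many sets $Y_k^\rho$ according to the rank function $\rho$, and put

$$Y_{k+1}=Y_k\cap\bigcup_\rho\big(\operatorname{cl}Y_k^\rho\setminus Y_k^\rho\big).$$

All these sets are semialgebraic. Every nonempty semialgebraic set $Y$ satisfies $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$ [2, Proposition 2.8.13]. Therefore

$$\dim Y_k\le mn-k\quad\text{whenever }Y_k\ne\emptyset.\tag{4}$$

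By induction, each $Y_k$ is invariant under the maps $W\mapsto\Delta WR$, where $\Delta$ is positive diagonal and $R\in GL_n(\mathbb R)$.

*Step 2: a generic projection.* For $p\in\mathbb R^n$, let $\Phi(a,p)=A-bp'$. Its rows are the images of the rows of $G(a)$ under a linear map with kernel $\mathbb R(p,1)$. A proper subspace of $\mathbb R^{n+1}$ contains $(p,1)$ only for $p$ in a null set. Thus, for each $a$ and almost every $p$,

$$\operatorname{rank}\Phi_I(a,p)=\min\{n,\operatorname{rank}G_I(a)\}\quad\text{for all }I\subset T.\tag{5}$$

We claim that $a\in X_k$ implies $\Phi(a,p)\in Y_k$ for almost every $p$. This is trivial for $k=0$. Let $a\in X_{k+1}$, and take $a^j\to a$ in $X_k$ with $\mathcal F(a)\not\subset\operatorname{Li}\mathcal F(a^j)$. By (1), $\mathcal F(a)$ is not a singleton.

Let $I$ be as in Lemma 2.2. Two distinct feasible points give two independent vectors in $\ker G_I(a)$, so $\operatorname{rank}G_I(a)\le n-1$. By that lemma, we may pass to a subsequence along which $\operatorname{rank}G_I(a^j)\ne\operatorname{rank}G_I(a)$.

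For almost every $p$, both (5) and the induction hypothesis apply to $a$ and to all the $a^j$. The matrices $\Phi(a^j,p)\in Y_k$ then converge to $\Phi(a,p)\in Y_k$, and their rank functions differ at $I$ from that of the limit. Hence $\Phi(a,p)\in Y_{k+1}$, proving the claim.

*Step 3: the dimension of an orbit.* Let $a\in X_k$ with $k\ge1$. Since $\mathcal F(a)$ is not a singleton, $\operatorname{rank}G(a)=n+1$. Let $z_0\le z$ be the number of zero rows of $G(a)$. Choose $p$ satisfying (5) and such that $W=\Phi(a,p)\in Y_k$. Then $W$ has exactly $z_0$ zero rows, and it has $n+1$ rows any $n$ of which are independent.

If $\Delta WR=W$, these $n+1$ rows are left eigenvectors of $R$, which forces $R$ to be scalar. The entries of $\Delta$ at the nonzero rows are then determined. So the stabilizer of $W$ has dimension $1+z_0$, and its orbit has dimension $m+n^2-1-z_0$. This orbit lies in $Y_k$, and (4) yields

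$$k\le mn-m-n^2+1+z_0=N+z_0.\tag{6}$$

The proof is complete. □

**Proposition 3.2 (Tame data).** *Let $(T,b)$ be tame and $b\not\equiv0$. Then $\operatorname{dom}\mathcal F$ is a finite union of relatively $G_\delta$ sets $E$ such that $\mathcal F_{|E}$ is lsc. One set suffices if $b>0$ on $T$ or $b<0$ on $T$.*

**Proof.** If $b$ takes both signs, then $T$ is finite, and we put $Z=T$. Otherwise let $Z$ be the zero set of $b$, which is finite and open by tameness. Partition $\operatorname{dom}\mathcal F$ according to the ranks of the families $\{(a_t,b_t):t\in I\}$, $I\subset Z$. There are finitely many cells, and each is locally closed, hence $G_\delta$, in $\operatorname{dom}\mathcal F$. By Lemma 2.2, the mapping

$$Q(a)=\{x:a_t'x\ge b_t,\ t\in Z\}$$

is lsc on each cell. This settles the case $Z=T$.

In the remaining case $Q(a)$ is a cone, and $|b|\ge\mu>0$ on the compact set $T\setminus Z$. Let $a^j\to a$ within a cell, and let $x\in\mathcal F(a)$. Take $\lambda>1$ if $b\ge0$, and $0<\lambda<1$ if $b\le0$. Then $\lambda x\in Q(a)$ and

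$$a_t'(\lambda x)\ge b_t+|\lambda-1|\mu,\qquad t\notin Z.$$

Points of $Q(a^j)$ converging to $\lambda x$ are therefore eventually in $\mathcal F(a^j)$. Letting $\lambda\to1$, we get $x\in\operatorname{Li}\mathcal F(a^j)$. Finally, there is only one cell when $Z=\emptyset$. □

## 4 Instability of the optimal solution and the optimal value

We begin with finite $T$. Let $d=n-1\ge1$, and suppose that $b_{t_+}>0>b_{t_-}$. Fix $e\ne\mathbf 0_n$ and put $H=\{x:e'x=1\}$. We call $a$ an *$r$-configuration* if:

1. $a_t=b_te$ for $t=t_\pm$ and for $r$ further indices, called *spare*;
2. $\mathcal F(a)$ is a $d$-simplex in $H$ whose vertices have pairwise distinct costs.

The constraints $t_\pm$ together define $H$, on which the spare constraints are vacuous. We shall see that one spare constraint can produce $d$ successive jumps and leave a new simplex for the next one. The sets $\mathcal D_k$ below are those of (2), for $f=v$ on $X=\mathcal B_{\mathcal F}\cap\mathcal U_{\mathcal S}$.

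**Lemma 4.1 (Jumps along a simplex).** *Every $r$-configuration belongs to $\mathcal D_{(r+1)d}$.*

**Proof.** We argue by induction on $r$. Let $x^0,\dots,x^d$ be the vertices of $\mathcal F(a)$, in order of increasing cost. They form a basis of $\mathbb R^n$. Let $w_0,\dots,w_d$ be the dual basis, so that the $w_i'x$ are the barycentric coordinates of $x\in H$.

Let $t_*$ be a spare index if $r\ge1$, and let $t_*=t_-$ if $r=0$. For $g\in\mathbb R^{d+1}$, obtain $a[g]$ from $a$ by adding $\sum_ig_iw_i$ to $a_{t_*}$. If $r\ge1$, the constraints $t_\pm$ are unchanged, so

$$\mathcal F(a[g])=\Big\{x\in\mathcal F(a):\ \sum_i g_i\,w_i'x\ge0\Big\}\tag{7}$$

for every $g$. In this case we put $\eta=1$.

If $r=0$, we claim that there is $\eta>0$ such that (7) holds whenever $g\le0$ and $\|g\|<\eta$. By Farkas' lemma, there are identities

$$w_i'x=\mu_i+\sum_t\lambda_{it}(a_t'x-b_t),\qquad \mu_i,\lambda_{it}\ge0.$$

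Let $x\in\mathcal F(a[g])$ and $\delta=e'x-1$. The unchanged constraints give $\delta\ge0$ and $w_i'x\ge-\lambda_{it_-}|b_{t_-}|\delta$. The modified one gives

$$0\le-|b_{t_-}|\delta+\sum_ig_iw_i'x\le-|b_{t_-}|\,\delta\Big(1-\sum_i|g_i|\lambda_{it_-}\Big).$$

For small $g$ this forces $\delta=0$, and (7) follows.

In both cases define, for $0\le l\le d$,

$$\Gamma_l=\{g:\ \|g\|<\eta,\ \ g_i<0\text{ for }i<l,\ \ g_i=0\text{ for }i\ge l\}.$$

If $g\in\Gamma_l$, then (7) gives $\mathcal F(a[g])=\operatorname{conv}\{x^l,\dots,x^d\}$. Thus $a[g]\in X$ and $v(a[g])=c'x^l$. Since $\Gamma_l\subset\operatorname{cl}\Gamma_{l+1}$ for $l<d$, we obtain

$$a[\Gamma_{l+1}]\subset\mathcal D_k\quad\Longrightarrow\quad a[\Gamma_l]\subset\mathcal D_{k+1}.\tag{8}$$

If $r=0$, we start from $a[\Gamma_d]\subset\mathcal D_0$ and conclude that $a=a[0]\in\mathcal D_d$.

Now let $r\ge1$ and $g\in\Gamma_{d-1}$. For $\varepsilon>0$, put $g^\varepsilon=(g_0,\dots,g_{d-2},-\varepsilon,\varepsilon)$. By (7), $\mathcal F(a[g^\varepsilon])$ is the $d$-simplex with vertices $x^d$ and

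$$\tilde x^i=\frac{\varepsilon x^i+|g_i^\varepsilon|x^d}{\varepsilon+|g_i^\varepsilon|},\qquad i<d.$$

The point $\tilde x^{d-1}$ is the midpoint of $[x^{d-1},x^d]$. For $i<d-1$, as $\varepsilon\downarrow0$,

$$c'x^d-c'\tilde x^i=\frac{\varepsilon\,(c'x^d-c'x^i)}{\varepsilon+|g_i|}\longrightarrow0.$$

These differences are positive. Any two of them agree for at most one $\varepsilon>0$, because the costs $c'x^i$ are distinct.

Consequently, for small $\varepsilon$, the parameter $a[g^\varepsilon]$ is an $(r-1)$-configuration with value $\frac12(c'x^{d-1}+c'x^d)>v(a[g])$. It belongs to $\mathcal D_{rd}$ by induction, and it tends to $a[g]$. Hence $a[\Gamma_{d-1}]\subset\mathcal D_{rd+1}$. Applying (8) $d-1$ times gives $a\in\mathcal D_{(r+1)d}$. □

**Theorem 4.2 (Number of pieces for linear programs).** *Let $n\ge2$ and $|T|=m\ge n+2$, and let $b$ take both signs. Each of the numbers*

$$\pi(\mathcal F,\mathcal B_{\mathcal F}),\qquad\pi(v,\mathcal B_{\mathcal F}),\qquad\pi(s,\mathcal B_{\mathcal F}\cap\mathcal U_{\mathcal S})$$

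*lies between $N+1$ and $N+z+1$. In particular, all three equal $(n-1)(m-n-1)+1$ if $b$ has no zero entry. Moreover, $N+1\le\pi(s,\mathcal U_{\mathcal S})\le N+z+2$.*

**Proof.** The upper bound $N+z+1$ follows from Theorem 3.1 and Lemma 2.1, which also give it for $s$ on $X_0\cap\mathcal U_{\mathcal S}$. On $\mathcal U_{\mathcal S}\setminus X_0$, formula (3) shows that $s(a)=(A'A)^{-1}A'b$. So one more piece suffices to cover $\mathcal U_{\mathcal S}$.

For the lower bounds, choose a basis $x^0,\dots,x^d$ of $\mathbb R^n$ with distinct costs. Let $w_0,\dots,w_d$ be the dual basis, and put $e=\sum_iw_i$. Pick $n$ distinct indices $t_0,\dots,t_d$ other than $t_\pm$. Define $\bar a_{t_i}=b_{t_i}e+w_i$, and $\bar a_t=b_te$ for every other $t$.

Then $\mathcal F(\bar a)=\operatorname{conv}\{x^0,\dots,x^d\}$, and $\bar a$ is an $(m-n-2)$-configuration. Lemma 4.1 gives $\bar a\in\mathcal D_N$, and Lemma 2.3 gives $\pi(v,X)\ge N+1$. On any subset of $X$, continuity of $\mathcal F$ or of $s$ implies continuity of $v$. All the lower bounds follow. □

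**Remark.** By Lemma 2.3, at least $N+1$ pieces are needed in every neighborhood of the single parameter $\bar a$. Restricting the size of the perturbations therefore does not help.

We turn to infinite $T$. The next lemma shows that wild data can encode any continuously varying sequence of inequalities on a cube.

**Lemma 4.3 (Encoding).** *Let $(T,b)$ be wild and $n\ge2$. Let $\Xi$ be a metric space, and let $h_k(\xi,\cdot)$, $k\ge1$, be affine functions on $\mathbb R^{n-1}$ whose coefficients are continuous in $\xi\in\Xi$. Assume that the sets*

$$C(\xi)=\{y\in[0,1]^{n-1}:\ h_k(\xi,y)\ge0\text{ for all }k\}$$

*are nonempty. Then there is a continuous map $\xi\mapsto a(\xi)\in\operatorname{dom}\mathcal F$ such that, in suitable fixed linear coordinates,*

$$\mathcal S(a(\xi))=\operatorname{argmin}\{y_1:y\in C(\xi)\}\times\{1\}.$$

**Proof.** Put $\sigma=1$ if $b\ge0$, and $\sigma=-1$ otherwise. Since $c\ne\mathbf 0_n$, there are linear coordinates $x=(y,\tau)$ in which the cost is $y_1+2\sigma\tau$. Define $e$ by $e'x=\tau$.

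Add the functions $y_i$ and $1-y_i$ to the list $(h_k)$, and write $h_k(\xi,y)=u_k(\xi)'(y,1)$. After dividing by $1+\|u_k(\xi)\|$, we may assume that $\|u_k(\xi)\|\le1$. We have

$$\{x:u_k(\xi)'x\ge0\text{ for all }k\}=\{\tau(y,1):y\in C(\xi),\ \tau\ge0\}.$$

For each strict sign taken by $b$, fix a point of $T$ witnessing it. Choose distinct points $t_1,t_2,\dots$, different from the witnesses. If $b$ does not take both signs, it has a non-isolated zero, and we can require $|b_{t_j}|\le4^{-j}$.

Every infinite subset of a Hausdorff space contains an infinite subset whose points have pairwise disjoint neighborhoods. Passing to a subsequence and using Urysohn's lemma, we obtain continuous functions $\varphi_j:T\to[0,1]$ with disjoint supports, vanishing at the witnesses, and with $\varphi_j(t_j)=1$. Let $j\mapsto k(j)$ take every positive integer value infinitely often, and set

$$a_t(\xi)=b_te+\sum_{j\ge1}2^{-j}\varphi_j(t)\,u_{k(j)}(\xi).$$

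By uniform convergence, this defines a continuous map from $\Xi$ to $\mathcal C(T,\mathbb R^n)$. With $J=\{\tau:b_t(\tau-1)\ge0\text{ for all }t\}$, we claim that

$$\mathcal F(a(\xi))=\{x:\ e'x\in J,\ \ u_k(\xi)'x\ge0\text{ for all }k\}.$$

The inclusion $\supset$ is immediate. Conversely, let $x$ be feasible. The witnesses give $e'x\in J$, and the constraint $t_j$ gives

$$u_{k(j)}(\xi)'x\ge-2^jb_{t_j}(e'x-1).$$

The right-hand side is zero if $b$ takes both signs, and tends to zero otherwise. Each $k$ occurs infinitely often, so the claim follows.

Finally, the cost of $\tau(y,1)$ is $\tau(y_1+2\sigma)$. If $b\ge0$, then $J=[1,\infty[$ and $y_1+2\sigma>0$. If $b\le0$, then $J=\,]-\infty,1]$ and $y_1+2\sigma<0$. Otherwise $J=\{1\}$. In each case optimality forces $\tau=1$. □

**Lemma 4.4 (An upper limit as an optimal set).** *For $r\in[0,1]^{\mathbb N}$, define functions on $[0,1]$ by $f_0(\theta)=\ell_0(\theta)=\theta$ and*

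$$\ell_k(\theta)=f_{k-1}(r_k)+2^{-k}(\theta-r_k),\qquad f_k=\max\{f_{k-1},\ell_k\},\qquad k\ge1.$$

*The coefficients of each $\ell_k$ are continuous in $r$. The function $f=\sup_k\ell_k$ is nondecreasing, with values in $[0,1]$. It has a unique minimizer if and only if $r_k\to0$.*

**Proof.** Continuity follows by induction. All slopes of $f_{k-1}$ exceed $2^{-k}$, so

$$f_k=\ell_k\ \text{ on }[0,r_k],\qquad f_k=f_{k-1}\ \text{ on }[r_k,1].$$

Each $f_k$ is nonnegative and strictly increasing, with $f_k(1)=1$, and $f_k\uparrow f$.

If $\theta>0$ and $r_k\ge\theta$ infinitely often, then $f_k(\theta)-f_k(0)=2^{-k}\theta$ infinitely often. Hence $f(\theta)=f(0)$, and the minimizer is not unique.

If $r_k\to0$ and $0<\theta\le1$, the sequence $(f_k)$ is eventually constant on $[\theta/2,1]$. Hence $f(\theta)>f(\theta/2)\ge f(0)$. □

**Theorem 4.5 (Dichotomy).**

*(A) If $(T,b)$ is tame, then $\pi(s,\mathcal U_{\mathcal S})$ is finite and $\mathcal U_{\mathcal S}$ is a $G_\delta$ subset of $\operatorname{dom}\mathcal F$.*

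*(B) If $(T,b)$ is wild and $n\ge2$, then $\pi(s,\mathcal U_{\mathcal S})$ is uncountable.*

*(C) If $(T,b)$ is wild and $n\ge3$, then $\mathcal U_{\mathcal S}$ is $\mathbf\Pi^0_3$-complete, both in $\mathcal C(T,\mathbb R^n)$ and in $\operatorname{dom}\mathcal F$.*

**Proof.** (A) Suppose first that $b\equiv0$. Then $s\equiv\mathbf 0_n$, and $a\in\mathcal U_{\mathcal S}$ exactly when no feasible unit vector has nonpositive cost. This is an open condition.

Otherwise, take the sets $E$ of Proposition 3.2. By Lemma 2.1(ii), each $E\cap\mathcal U_{\mathcal S}$ is a piece for $s$, and

$$E\cap\mathcal U_{\mathcal S}=\bigcap_{k\ge1}\operatorname{int}_E\{a\in E:\ \mathcal S(a)\ne\emptyset,\ \operatorname{diam}\mathcal S(a)<1/k\}.$$

So $\mathcal U_{\mathcal S}$ is a finite union of $G_\delta$ subsets of $\operatorname{dom}\mathcal F$, and is itself $G_\delta$.

(B) Let $K=\{0,1,\frac12,\frac13,\dots\}$ and $\Xi=K^{\mathbb N}$. Apply Lemma 4.3 to the inequalities $y_i\le0$, $i\ge2$, and

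$$\Big(\prod_{i\in I}\xi_i\Big)\Big(y_1-\sum_{i\in I}2^{-i}\Big)\ge0,\qquad I\subset\{1,2,\dots\}\text{ finite}.$$

Then $a(\xi)\in\mathcal U_{\mathcal S}$, and the first coordinate of $s(a(\xi))$ is $\psi(\xi)=\sum_{i:\,\xi_i\ne0}2^{-i}$. If $\pi(s,\mathcal U_{\mathcal S})$ were countable, countably many pieces for $\psi$ would cover $\Xi$.

Apply Baire's theorem to the finer topology on $\Xi$ obtained by making each factor $K$ discrete. In this topology some piece $E$ is dense in a cylinder, say one fixing the first $l-1$ coordinates. Choose $\xi\in E$ in this cylinder with $\xi_l=0$. For each $j>l$, choose $\xi^j\in E$ with $\xi^j_l=1/j$ and $\xi_i^j=\xi_i$ for all other $i\le j$.

Then $\xi^j\to\xi$ in the original topology, whereas $\psi(\xi^j)\to\psi(\xi)+2^{-l}$. This contradicts the continuity of $\psi_{|E}$.

(C) For a rational closed ball $B$ and a rational number $\gamma$, let $O(B,\gamma)$ be the set of those $a$ for which $\{x\in\mathcal F(a):c'x\le\gamma\}$ meets $B$ but misses $\operatorname{bd}B$. By compactness, $O(B,\gamma)$ is the intersection of a closed set and an open set, so it is $F_\sigma$.

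By convexity, $a\in O(B,\gamma)$ implies $\emptyset\ne\mathcal S(a)\subset B$. Conversely, if $a\in\mathcal U_{\mathcal S}$ and $s(a)\in\operatorname{int}B$, then $a\in O(B,\gamma)$ for $\gamma$ slightly above $v(a)$. Therefore

$$\mathcal U_{\mathcal S}=\bigcap_{k\ge1}\ \bigcup_{\gamma,\ \operatorname{diam}B<1/k}O(B,\gamma)$$

is $\mathbf\Pi^0_3$.

Given $\beta\in\mathbb N^{\mathbb N}$, put $r_k=1/(1+\beta_k)$ and take the functions $\ell_k$ of Lemma 4.4. Apply Lemma 4.3 to the inequalities $y_1\ge\ell_k(y_2)$, $k\ge0$, and $y_i\le0$, $i\ge3$. We obtain a continuous map $\beta\mapsto a(\beta)\in\operatorname{dom}\mathcal F$ such that $a(\beta)\in\mathcal U_{\mathcal S}$ if and only if $\beta_k\to\infty$. This proves completeness. □

For wild data and $n\ge3$, the characterization in [7] cannot be restored by choosing another metrizable topology on the optimal sets.

**Corollary 4.6.** *Let $(T,b)$ be wild and $n\ge3$. No mapping from $\operatorname{dom}\mathcal F$ to a metrizable space has $\mathcal U_{\mathcal S}$ as its set of continuity points.*

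**Proof.** A set of continuity points of such a mapping is $G_\delta$, which Theorem 4.5(C) excludes. □

## 5 Comparison with perturbations of all the data

Following [7], we call the setting above Model I. In Model II the parameter is the whole triple $(a,b,c)$, and the sets and mappings are defined accordingly.

### 5.1 Finitely many constraints

**Theorem 5.1 (Number of pieces in Model II).** *Let $n\ge2$ and $|T|=m\ge n+1$. In Model II,*

$$\pi(\mathcal F,\mathcal B_{\mathcal F})=\pi(v,\mathcal B_{\mathcal F})=\pi(s,\mathcal B_{\mathcal F}\cap\mathcal U_{\mathcal S})=n(m-n-1)+1.$$

**Proof.** The arguments of Section 2 and the derivation of (6) are unchanged when $b$ and $c$ vary along the sequences. A matrix $G$ of rank $n+1$ has $z_0\le m-n-1$ zero rows. Thus (6) gives $k\le n(m-n-1)$, and the upper bounds follow.

For the lower bounds, fix $c\ne\mathbf 0_n$. Consider systems that define an $n$-simplex with distinct vertex costs and contain $r$ spare constraints $\mathbf 0_n'x\ge0$. A spare constraint can now be replaced by any affine inequality. Hence (7) holds with $d=n$ and with the affine barycentric coordinates in place of the $w_i'x$.

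The induction step of Lemma 4.1, started from the trivial case $r=0$, places these systems in $\mathcal D_{rn}$. A simplex requires $n+1$ constraints, so we may take $r=m-n-1$. Lemma 2.3 concludes the proof. □

For $m\ge n+2$, fixing a right-hand side with nonzero entries of both signs thus saves exactly $m-n-1$ pieces. By contrast, fixing a strictly positive or strictly negative right-hand side makes $s$ continuous on all of $\mathcal U_{\mathcal S}$ (Proposition 3.2 and Lemma 2.1).

Theorem 4.2 leaves two questions open in Model I. One is the exact count when $b$ has zero entries. The other is whether, for $z=0$, the number $\pi(s,\mathcal U_{\mathcal S})$ is $N+1$ or $N+2$.

### 5.2 Infinitely many constraints

In Model I an infinite index space may carry both tame and wild right-hand sides. In Model II, every infinite $T$ admits a continuous $b$ taking both signs. Restricting to this $b$ and to a fixed $c\neq\mathbf 0_n$ transfers the constructions of Theorem 4.5. The proof that $\mathcal U_{\mathcal S}$ is $\mathbf\Pi^0_3$ also applies without change. Hence, in Model II and for every infinite $T$, the solution requires uncountably many continuous pieces when $n\ge2$, and uniqueness is $\mathbf\Pi^0_3$-complete when $n\ge3$.
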